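\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\mathcal{L}}

\title{\bf Systemic Risk in Quantile Granger Causality Networks:\\ Stress Tests and Smallest Unstable Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile Granger causality networks are used to monitor systemic risk through summaries such as average degree. We determine which features of these networks control the probability of a large aggregate loss. The setting is a non-crossing quantile vector autoregression with a stable mean network, ranks that are independent across firms, and bounded nonnegative coefficients that are regular at the lowest quantile. Our main result also assumes that the portfolio weights and the quantile-dependent parts of the links are individually small, and that the remaining part of the network has bounded column sums. The value-at-risk at level $\alpha$ then equals the value of a deterministic stress test with entropy budget $\log(1/\alpha)$, up to multiplying the coefficients by $1\pm\eps$. This holds uniformly in the number of firms, the network and $\alpha\le1/2$. Without the additional assumptions, expected shortfall is given, up to the same perturbation, by the worst scenario with order $\log(1/\alpha)$ firm-level tail events. For undirected networks, the tail exponent of the aggregate loss is the size of the smallest group of firms whose lower-tail subnetwork has spectral radius at least one, up to constant factors and an $\eps$-shift of that threshold. Networks with the same degrees, eigenvector centralities and spectral radii at every quantile can have exponents that stay bounded or grow linearly with the number of firms.
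\end{abstract}

\section{Introduction}

Networks estimated from stock returns have become a standard device for monitoring the financial sector \citep{billio,diebold}. They are read in two ways. A dense network is taken as a warning of systemic risk, and a firm of high degree is taken to be systemically important. Since crises are tail events, more recent work builds a separate network at each quantile of the return distribution \citep{ags,karpman}.

Our starting point is the quantile Granger causality (QGC) framework of Karpman, Lahiry, Mukherjee and Basu \citep{karpman}. They regress each firm's return on the lagged returns of all firms at a quantile level $\tau$, and find empirically that the average degree of the lower-tail network rises around crises. Their theory concerns estimation at one level with i.i.d.\ errors, and they set aside the generative model in which every quantile is linear. That model is needed to ask the question behind the whole approach: \emph{given the networks at all quantiles, how likely is a large loss of the system, and which firms cause it?}

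The difficulty is that tail-specific links make the dynamics multiplicative. The mean network can be stable while the lower-tail network is explosive, and bounded shocks then produce power-law losses. For a fixed number $p$ of firms, Kesten's theorem identifies the exponent as the root of an equation involving a limit of moments of random matrix products \citep{kesten,bdm}. This equation does not show how the exponent depends on the network, and it does not describe losses of a given size. Recent theory for non-crossing quantile vector autoregressions assumes bounded observations and uniformly contracting products \citep{aht}, which excludes the phenomenon. In fixed linear networks, aggregate tail risk is inherited from the shocks \citep{aot}. Exponents generated by multiplicative noise have been computed for fully connected economies \citep{bm}. We know of no characterization that holds for general networks uniformly in their size.

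We give three. All assume nonnegative bounded coefficients that are regular at the lowest quantile, a stable mean network and independent ranks. All allow a perturbation of the coefficients by a factor $1\pm\eps$, and no constant depends on $p$.

First, suppose that portfolio weights and tail-specific links are individually small, and that the other links have bounded column sums. Distort the distribution of each firm's quantile level at each date separately, at a total relative entropy of at most $\log(1/\alpha)$, and run the resulting \emph{deterministic} linear system. Theorem~\ref{thm:main} shows that the largest loss obtainable in this way is the value-at-risk at level $\alpha\le1/2$, with no constant lost in the budget. A variational formula for the tail exponent follows. Second, for links of any size, Theorem~\ref{thm:all} describes expected shortfall by scenarios with order $\log(1/\alpha)$ tail events. Third, for undirected networks, Theorem~\ref{thm:core} bounds the tail exponent on both sides by constant multiples of the size of the smallest unstable group in the lower-tail network. Thus the lower tail is the right place to look, as \citep{karpman} proposes, but degree does not determine the risk.

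Entropy-constrained stress tests were proposed by Breuer and Csisz\'ar \citep{bc}, and reverse stress tests of interbank networks appear in \citep{gc}. Maximizing over \emph{all} distributions in an entropy ball gives the entropic value-at-risk \citep{evar}, which is infinite for power-law losses. The restriction to product distributions is what makes our test finite and sharp.

In probabilistic terms, Theorem~\ref{thm:main} says that the naive mean-field approximation is correct for an upper tail. The general results of \citep{cd,eldan,augeri} require a bound on the complexity of a set of gradients, and those of \citep{hms,ks} concern polynomials of bounded degree. Here the loss can localize on any of arbitrarily many groups of firms, and the degree is the duration of a crisis, which is unbounded. Proposition~\ref{prop:mf} handles both features. It builds on the idea of removing correlations by conditioning \citep{montanari,jkr,ks}; we condition on randomly sampled paths of contagion. The moment bound behind Theorems~\ref{thm:all} and~\ref{thm:core} adapts an argument of Janson, Oleszkiewicz and Ruci\'nski \citep{jor}.

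Section~\ref{sec:method} introduces the model and the risk summaries. Section~\ref{sec:theory} states and proves the results, and Section~\ref{sec:examples} works out examples.

\section{Methods}\label{sec:method}

We first recall the model and then define two ways of turning its networks into a measure of risk.

\subsection{Background: Quantile Granger Causality Networks}

Let $\mathbf{x}_t\in\mathbb{R}^p$ be the returns and let $\ell_t=\mathbf{x}^*-\mathbf{x}_t\ge0$ be the losses relative to a fixed benchmark. Following the random coefficient form of quantile autoregression \citep{kx,aht}, suppose that
\begin{equation}\label{eq:model}
\ell_{i,t+1}=a_i(U_{i,t+1})+\sum_{j=1}^p b_{ij}(U_{i,t+1})\,\ell_{j,t}.
\end{equation}
The \emph{ranks} $U_{i,t}$ are uniform on $[0,1]$, and a small rank is a bad day. The \emph{curves} $a_i$ and $b_{ij}$ are nonnegative and nonincreasing on $[0,1]$. Monotonicity is the condition that quantiles do not cross for any $\ell_t\ge0$. At each level $\tau$ where the curves are continuous, the conditional $\tau$-quantile of $x_{i,t+1}$ is affine in $\mathbf{x}_t$ with slopes $b_{ij}(\tau)$. So $B(\tau)=(b_{ij}(\tau))$ is the weighted multivariate QGC network at level $\tau$, and $\bar B=\int_0^1B(\tau)\,d\tau$ is the ordinary Granger causality network.

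From now on we count dates backwards, with $t=1$ the most recent. Write $B_t=(b_{ij}(U_{i,t}))$ and $\mathbf{a}_t=(a_i(U_{i,t}))$. For portfolio weights $w$, such as $w_i=1/p$, the stationary aggregate loss is
\[
X=\sum_{n\ge1}Z_n,\qquad Z_n=w'B_1\cdots B_{n-1}\mathbf{a}_n .
\]
Multiplying every curve by $\theta$ changes it to $X_\theta=\sum_n\theta^nZ_n$. We measure systemic risk by
\[
\VaR_\alpha=\sup\{z:\P(X\ge z)\ge\alpha\},\qquad
\ES_\alpha=\frac1\alpha\int_0^\alpha\VaR_u\,du,\qquad
\kappa=\sup\{k\ge0:\E X^k<\infty\}.
\]
We call $\kappa$ the tail exponent. It is the Pareto exponent whenever $X$ has a Pareto tail, and a small value means high risk.

\subsection{Method I: Entropy-Constrained Stress Tests}

A \emph{distortion} is a family $\nu=(\nu_{i,t})$ of laws on $[0,1]$. Its cost is
\[
H(\nu)=\sum_{i,t}\KL(\nu_{i,t}\,\|\,\mathrm{Unif}[0,1]).
\]
We also write $\nu$ for the product law of the ranks with these marginals. Let $B^\nu_t$ and $\mathbf{a}^\nu_t$ have entries $\int b_{ij}\,d\nu_{i,t}$ and $\int a_i\,d\nu_{i,t}$. Each row of $B_t^\nu$ is thus a mixture of that firm's rows in the quantile networks. The value of the stress test with budget $D$ is
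\[
V_\theta(D)=\sup_{H(\nu)\le D}\E_\nu X_\theta
=\sup_{H(\nu)\le D}\ \sum_{n\ge1}\theta^n\,w'B_1^\nu\cdots B_{n-1}^\nu\mathbf{a}^\nu_n .
\]
With $\rho$ denoting spectral radius, the largest growth available per unit of entropy is
\[
\Gamma_\theta=\sup_{n\ge1}\ \sup_{0<H(\nu)<\infty}\frac{\log^+\rho(\theta^nB_1^\nu\cdots B_n^\nu)}{H(\nu)} .
\]

\subsection{Method II: Scenarios and Unstable Subnetworks}

A \emph{scenario} is a finite set $\mathcal{S}$ of pairs $(i,t)$. Let $Z_n^{\mathcal S}$ be the expectation of $Z_n$ after the ranks in $\mathcal S$ are set to $0$. This uses the level-$0$ row for the pairs in $\mathcal S$ and the mean row for all others. Define
\[
W_\theta(k)=\sup_{|\mathcal S|\le k}\ \sum_{n\ge1}\theta^nZ_n^{\mathcal S}.
\]
Finally, write $B(\tau)_S$ for the principal submatrix on a set $S$ of firms, and let
\[
N(r)=\min\{|S|:\rho(B(0)_S)\ge r\},\qquad \min\emptyset=\infty .
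\]
Thus $N(1)$ is the size of the smallest group that can sustain losses by itself on its worst days. The function $N$ is an analogue of the inverse spectral profile of a Markov chain \citep{gmt}.

\section{Theoretical Analysis}\label{sec:theory}

\textit{Notations}. We write $\Law(\cdot)$ for a law, $I(\cdot\,;\cdot)$ for mutual information, $[m]=\{1,\dots,m\}$, and $X_{\le n}=Z_1+\dots+Z_n$. Inequalities between matrices are entrywise, and $\|\cdot\|_2$ is the Euclidean or operator norm. Logarithms are natural.

\medskip
Fix a constant $M\ge2$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] The ranks are i.i.d.\ uniform, the curves are nonnegative and nonincreasing, and $w$ has positive entries summing to one.
\item[(A2)] For every $i$,
$\ a_i(0)\le M$, $\ \sum_jb_{ij}(0)\le M$, $\ \int_0^1a_i\ge1/M$, and $\ \sum_j\bar B_{ij}\le1-1/M$.
\item[(A3)] Every curve $c$ satisfies $c(\tau)\ge(1-M\tau)c(0)$ for all $\tau$.
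\item[(A4)] For a given $\delta>0$, we have $\max_iw_i\le\delta$, and there is a nonnegative matrix $A$ with column sums at most $M$ such that $0\le b_{ij}(\tau)-A_{ij}\le\delta$ for all $i,j,\tau$.
\end{enumerate}

Assumption (A2) gives $\E X<\infty$ while allowing the lower-tail network to be explosive. By Pinsker's inequality a budget $D$ can noticeably distort only boundedly many dates, so it also gives $V_\theta(D)<\infty$ for $\theta\le1+1/M$. Assumption (A3) is a regularity condition at $\tau=0$ only. It allows jumps elsewhere, and links that exist only for $\tau\le1/M$.

Assumption (A4) is used only in Section~\ref{sec:sharp}. It permits strong own lags and other strong links, provided that their variation with $\tau$ is small. The value of $\delta$ will not depend on $p$, so degrees need not grow with the number of firms. Common factors are discussed in Section~\ref{sec:all}.

\subsection{Value-at-Risk in Diversified Networks}\label{sec:sharp}

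Our main result identifies the upper quantiles of the aggregate loss.

\begin{theorem}\label{thm:main}
For every $M\ge2$ and $\eps\in(0,1/M]$ there is $\delta=\delta(M,\eps)>0$ such that, under (A1)--(A4), for every $p$ and every $\alpha\in(0,1/2]$,
\[
V_{1-\eps}\big(\log(1/\alpha)\big)\ \le\ \VaR_\alpha\ \le\ V_{1+\eps}\big(\log(1/\alpha)\big).
\]
More precisely, $\P\big(X>V_{1+\eps}(D)\big)<e^{-D}\le\P\big(X\ge V_{1-\eps}(D)\big)$ for all $D\ge\log2$.
\end{theorem}

The proof rests on a general inequality. Let $\mathcal I_1,\dots,\mathcal I_n$ be disjoint finite sets of sites, and let $\mu=\bigotimes_v\mu_v$ be the uniform law of an array $U=(U_v)$ with entries in $[m]$. A \emph{path} is a sequence $y=(y_1,\dots,y_n)$ with $y_t=(v_t,u_t)\in\mathcal I_t\times[m]$. A law $q(y)=\prod_tq_t(y_t\mid y_{<t})$ on paths is \emph{$\delta$-spread} if $q_t(\{v\}\times[m]\mid y_{<t})\le\delta$ for all $t$, $v$ and $y_{<t}$. For a function $f$ of $U$, let $f^*(D)$ be the maximum of $\E_\nu f$ over product laws $\nu$ with $H(\nu):=\KL(\nu\|\mu)\le D$.

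\begin{proposition}\label{prop:mf}
For every $m\ge2$ and $\eta\in(0,1/2]$ there is $\delta_0=\delta_0(m,\eta)\in(0,1)$ with the following property. Let $n\ge1$, let $q$ be $\delta_0$-spread, and let
\[
f(U)=\sum_y\omega(y)\prod_{t=1}^n\one\{U_{v_t}=u_t\},\qquad 0\le\omega(y)\le\eta^{-n}q(y).
\]
Then for all $D\ge0$,
\begin{equation}\label{eq:mf}
\mu\big(f>e^{\eta n}f^*(D)+\eta^n\big)\le e^{-D-n/\eta}.
\end{equation}
\end{proposition}

\begin{proof}
Put $z=e^{\eta n}f^*(D)+\eta^n$ and suppose that \eqref{eq:mf} fails. In this proof $U$ has the law $\mu$ conditioned on $\{f>z\}$, so $\KL(\Law(U)\|\mu)<D+n/\eta$. Given $U$, draw paths $Y,Y^1,Y^2,\dots$ independently from
\[
\pi_U(y)=\frac{\omega(y)}{f(U)}\prod_t\one\{U_{v_t}=u_t\}.
\]
Write $Y_t=(v_t,u_t)$. Since $f(U)>\eta^n$,
\begin{equation}\label{eq:dens}
\pi_U\le e^{C_0n}q,\qquad C_0=2\log(1/\eta).
\end{equation}
Set $\gamma=\eta/8$. The constants $C_1,C_2$ below depend only on $m$ and $\eta$.

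\smallskip\noindent\emph{Step 1: conditioning on paths.}
Let $G_j=(Y^1,\dots,Y^j)$ and $h(j)=\sum_v\E\,\KL(\Law(U_v\mid G_j)\|\mu_v)$. By \eqref{eq:dens}, $I(U;G_j)\le\E\,\KL(\pi_U^{\otimes j}\|q^{\otimes j})\le jC_0n$. Relative entropy with respect to a product law is superadditive, so
\[
h(j)\le\E\,\KL(\Law(U\mid G_j)\|\mu)=\KL(\Law(U)\|\mu)+I(U;G_j)\le D+n/\eta+jC_0n .
\]
We choose $G$ among the $G_j$, and a $G$-measurable product law $\nu$, such that
\begin{equation}\label{eq:pin}
\E H(\nu)\le(1+2\gamma)D,\qquad
\sum_v\E\,\KL\big(\Law(U_v\mid G,Y)\,\|\,\nu_v\big)\le C_1n .
\end{equation}
Let $K=\max(C_0,1/\eta)/\gamma$. If $D<Kn$, take the empty sequence $G=G_0$ and $\nu=\mu$. The second sum is then $h(1)\le(K+1/\eta+C_0)n$.

If $D\ge Kn$, let $J=\lfloor\gamma D/(C_0n)\rfloor\ge1$. Then $0\le h(j)\le(1+2\gamma)D$ for $j\le J$. Hence some $j<J$ has
\[
h(j+1)-h(j)\le(1+2\gamma)D/J\le4C_0n/\gamma .
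\]
Take $G=G_j$ and $\nu_v=\Law(U_v\mid G)$. Then $\E H(\nu)=h(j)$, and the second sum in \eqref{eq:pin} equals $h(j+1)-h(j)$ by the chain rule.

\smallskip\noindent\emph{Step 2: a new path rarely visits a site that its own past helps to predict.}
For $v\in\mathcal I_t$ let $\nu'_v=\Law(U_v\mid G,Y_{<t})$, and let
\[
\mathcal B_t=\{v\in\mathcal I_t:\ \nu_v'(u)>\nu_v(u)+4\gamma/m\text{ for some }u\}.
\]
This set is determined by $(G,Y_{<t})$. By convexity, the second bound in \eqref{eq:pin} still holds with $\nu_v'$ in place of $\Law(U_v\mid G,Y)$. Pinsker's inequality then gives $\E\sum_t|\mathcal B_t|\le C_2n$.

Under $q_t(\cdot\mid Y_{<t})$, the variable $\delta_0^{-\one\{v_t\in\mathcal B_t\}}$ has mean at most $1+|\mathcal B_t|$. The Gibbs variational inequality therefore gives
\[
\log(1/\delta_0)\,\P(v_t\in\mathcal B_t\mid G,Y_{<t})\le\KL\big(\Law(Y_t\mid G,Y_{<t})\,\|\,q_t(\cdot\mid Y_{<t})\big)+|\mathcal B_t| .
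\]
The expectations of the relative entropies sum to $\E\,\KL(\Law(Y\mid G)\|q)$, which is at most $C_0n$ by \eqref{eq:dens}. So $\chi=\sum_t\one\{v_t\in\mathcal B_t\}$ satisfies $\E\chi\le(C_0+C_2)n/\log(1/\delta_0)$. Choose $\delta_0$ so small that
\begin{equation}\label{eq:hits}
\log\frac{m}{4\gamma}\cdot\E\chi\le\gamma^2n .
\end{equation}

\smallskip\noindent\emph{Step 3: comparison with a product law.}
Let $\tilde\nu_v=(1-4\gamma)\nu_v+4\gamma\mu_v$, and write $P_G=\Law(Y\mid G)$. The sites on a path are distinct, so $\E_{\tilde\nu}f=\sum_y\omega(y)\prod_t\tilde\nu_{v_t}(u_t)$. Jensen's inequality and $\omega(Y)=f(U)\pi_U(Y)$ give
\[
\log\E_{\tilde\nu}f\ \ge\ \E\Big[\log f(U)+\log\frac{\pi_U(Y)}{P_G(Y)}+\sum_t\log\tilde\nu_{v_t}(u_t)\,\Big|\,G\Big].
\]
The middle term is the mutual information of $U$ and $Y$ at the given value of $G$. By the chain rule it equals
\[
\sum_t\E\Big[\KL\big(\Law(U\mid G,Y_{\le t})\,\|\,\Law(U\mid G,Y_{<t})\big)\,\Big|\,G\Big].
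\]
The first law in the $t$-th term is supported on $\{U_{v_t}=u_t\}$, and the second gives this event probability $\nu'_{v_t}(u_t)$. The relative entropy is thus at least $-\log\nu'_{v_t}(u_t)$. Now $\nu'_v/\tilde\nu_v\le1/(1-4\gamma)$ for $v\in\mathcal I_t\setminus\mathcal B_t$, and $\nu_v'/\tilde\nu_v\le m/(4\gamma)$ for every $v$. Hence
\begin{equation}\label{eq:gibbs}
\log\E_{\tilde\nu}f\ \ge\ \log z-n\log\frac1{1-4\gamma}-\log\frac m{4\gamma}\cdot\E[\chi\mid G].
\end{equation}

\smallskip\noindent\emph{Step 4: choice of $G$.}
By convexity and \eqref{eq:pin}, $\E H(\tilde\nu)\le(1-4\gamma)(1+2\gamma)D\le(1-2\gamma)D$. So $H(\tilde\nu)\le D$ with probability at least $2\gamma$. By \eqref{eq:hits}, the last quantity subtracted in \eqref{eq:gibbs} exceeds $\gamma n$ with probability at most $\gamma$. Some value of $G$ is good in both respects. As $\gamma-\log(1-4\gamma)\le8\gamma=\eta$, it gives $f^*(D)\ge e^{-\eta n}z>f^*(D)$, a contradiction.
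\end{proof}

To apply the proposition we round the ranks down to a grid. Fix
\[
\beta=\eps/10,\qquad m=\lceil M/\beta^2\rceil,\qquad c^+(u)=c(\lfloor mu\rfloor/m)\ge c(u).
\]
A superscript $+$ will refer to the model with curves $c^+$. Its loss depends only on the cells $\lfloor mU_{i,t}\rfloor+1$, which are uniform on $[m]$. A product law on the cells corresponds to a distortion with piecewise constant densities and the same cost.

\begin{lemma}\label{lem:round}
Assume (A1) and (A3). For every distortion $\nu$ of finite cost there is a distortion $\tilde\nu$ whose densities are at most $m$, such that $H(\tilde\nu)\le(1-\beta)H(\nu)$ and $\E_\nu Z_n^+\le(1-\beta)^{-2n}\E_{\tilde\nu}Z_n$ for all $n$.
\end{lemma}

\begin{proof}
Let $g\le m$ be the density that is constant on cells and gives them the same masses as $\nu_{i,t}$. Its cost is at most that of $\nu_{i,t}$. Let $\tilde\nu_{i,t}$ have density $\tilde g(u)=g(u/(1-\beta))$ for $u<1-\beta$ and $\tilde g(u)=1$ otherwise. Then $\int\tilde g\log\tilde g=(1-\beta)\int g\log g$.

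Every curve satisfies $c((1-\beta)u)\ge(1-\beta)c^+(u)$. If $u\ge1/(m\beta)$, this holds by monotonicity, because $(1-\beta)u\le u-1/m$. Otherwise it follows from (A3) and $M/(m\beta)\le\beta$. Therefore
\[
\int c\,\tilde g\ge(1-\beta)\int c((1-\beta)u)\,g(u)\,du\ge(1-\beta)^2\int c^+d\nu_{i,t}.
\]
Each term of $Z_n$ is a product of $n$ curves at distinct dates, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:poly}
Assume (A1), (A2) and (A4) with $\delta\le\delta_0(m,\eta)$, where $\eta\le1/(4Mm)$. Then \eqref{eq:mf} holds for $f=X^+_{\le n}$ and for $f=Z_n^+$, for every $n\ge1$.
\end{lemma}

\begin{proof}
Add an absorbing coordinate $0$. Let $\hat A$ equal $A$ on the firms, with $\hat A_{00}=1$ and zeros elsewhere. Let $\Delta_t$ equal $B_t^+-A$ on the firms, with entry $a_i^+(U_{i,t})$ at $(i,0)$ and a zero row $0$. Then $X_{\le n}^+$ is coordinate $0$ of
\[
r_0(\hat A+\Delta_1)\cdots(\hat A+\Delta_n),
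\]
where the row vector $r_0$ is $w'$ extended by zero. The same holds for $Z_n^+$ if column $0$ of $\Delta_t$ is set to zero for $t<n$.

Let $\mathcal I_t$ consist of the $p$ sites $(i,t)$ and of $L\ge1/\delta$ auxiliary sites, which carry independent uniform variables. Along a path $y$ define vectors $r_t$ and numbers $g_t$ as follows.
\begin{itemize}
\item If $v_t$ is auxiliary, then $g_t=1/L$ and $r_t=r_{t-1}\hat A/(2M)$.
\item If $v_t=(i,t)$, then $g_t=r_{t-1,i}$, and $r_t$ is row $i$ of $\Delta_t/(2M)$ evaluated in cell $u_t$.
\end{itemize}
The sum of $\one\{U_v=u\}/L$ over auxiliary $v\in\mathcal I_t$ and $u\in[m]$ is one. Expanding the product one factor at a time therefore represents $f$ as in Proposition~\ref{prop:mf}, with $\omega(y)=(2M)^nr_{n,0}\prod_tg_t$.

By (A2), (A4) and induction, $\|r_t\|_1\le1$ and $r_{t,i}\le\delta$ for every firm $i$. Let $q_t$ give mass $r_{t-1,i}/(2m)$ to each pair $((i,t),u)$, and spread the remaining mass, which is at least $1/2$, evenly over the auxiliary pairs. Then $q$ is $\delta$-spread and $g_t\le2m\,q_t(y_t\mid y_{<t})$. Hence $\omega\le(4Mm)^nq\le\eta^{-n}q$. The auxiliary variables do not affect $f$ or $f^*$.
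\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $n_0\ge1$ and then $\lambda>0$ such that
\[
\sum_{n>n_0}(1+\beta)^{-n/2}\le\frac\beta2,\qquad
8M^2e^{-n_0/(4M)}<1,\qquad
(1+\lambda)m^\lambda(1-\beta)\le1-\frac\beta2 .
\]
Put $K=3(1+1/\lambda)\log M$. Choose $\eta\le1/(4Mm)$ so small that
\[
e^{\eta n_0}\le1+\beta,\qquad e^{2\eta}\le1+\beta,\qquad\sum_{n\ge1}\eta^n\le\beta/M,\qquad1/\eta\ge K(1+2/\beta).
\]
Take $\delta\le\delta_0(m,\eta)$; it will be reduced once more below. All these choices depend only on $M$ and $\eps$.

\smallskip\noindent\emph{Upper bound.}
Let $R=\sup_{H(\nu)\le D}\E_\nu X^+_{1+\beta}$. By (A2), $R\ge1/M$. Apply Lemma~\ref{lem:poly} to $X^+_{\le n_0}$, for which $f^*(D)\le R$, and to each $Z_n^+$ with $n>n_0$, for which $f^*(D)\le(1+\beta)^{-n}R$. Outside an event of probability at most $e^{-D}\sum_{n\ge1}e^{-n/\eta}<e^{-D}$,
\[
X\le X^+\le e^{\eta n_0}R+\sum_{n>n_0}(1+\beta)^{-n/2}R+\sum_{n\ge1}\eta^n\le(1+3\beta)R .
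\]
Lemma~\ref{lem:round} gives $R\le V_{(1+\beta)/(1-\beta)^2}(D)$. Since $sV_\theta\le V_{s\theta}$ for $s\ge1$, and $(1+3\beta)(1+\beta)/(1-\beta)^2\le1+\eps$, we get $X\le V_{1+\eps}(D)$ outside that event.

\smallskip\noindent\emph{Lower bound.}
The undistorted law shows that $V_{1-\eps}(D)\ge1/(2M)$. It is therefore enough to prove $\P(X\ge z)\ge e^{-D}$ whenever $H(\nu)\le D$ and $z$ is finite with $1/(2M)\le z\le\E_\nu X_{1-\eps}$. Take $\tilde\nu$ from Lemma~\ref{lem:round} and put $\zeta_n=\E_{\tilde\nu}Z_n$. Since $1-\eps\le(1-3\beta)(1-\beta)^2$,
\begin{equation}\label{eq:z}
z\le\sum_{n\ge1}(1-3\beta)^n\zeta_n .
\end{equation}

We first record a change of measure. For $0\le x\le m$,
\[
x^{1+\lambda}-1-(1+\lambda)(x-1)\le\lambda(1+\lambda)m^\lambda(x\log x-x+1),
\]
because both sides vanish to first order at $x=1$ and their second derivatives are ordered. Apply this to each density $\tilde g$ of $\tilde\nu$ and sum:
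\[
\sum_{i,t}\log\int\tilde g_{i,t}^{1+\lambda}\le\lambda(1+\lambda)m^\lambda H(\tilde\nu)\le\lambda(1-\beta/2)D .
\]
By H\"older's inequality, every event $\mathcal E$ depending on finitely many dates satisfies
\begin{equation}\label{eq:change}
\log\P(\mathcal E)\ge-(1-\beta/2)D+(1+1/\lambda)\log\tilde\nu(\mathcal E).
\end{equation}

\emph{Case 1: $\zeta_n\le2z$ for all $n>n_0$.} The terms with $n>n_0$ in \eqref{eq:z} sum to at most $\beta z$. Hence $\E_{\tilde\nu}X_{\le n_0}\ge(1-\beta)z/(1-3\beta)\ge(1+2\beta)z$.

Let $\xi_t=w'B(0)^{t-1}$. By (A2) and (A4), $\|\xi_t\|_1\le M^{t-1}$ and $\|\xi_{t+1}\|_\infty\le M\|\xi_t\|_\infty+\delta\|\xi_t\|_1$, so $\|\xi_t\|_\infty\le\delta(2M)^{t-1}$. Changing $U_{i,t}$ changes $X_{\le n_0}$ by at most $2M^{n_0}\xi_{t,i}$. The Efron--Stein inequality gives $\mathrm{Var}_{\tilde\nu}(X_{\le n_0})\le C\delta$ with $C=C(M,n_0)$. By Chebyshev's inequality,
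\[
\tilde\nu(X_{\le n_0}\ge z)\ge1-C\delta M^2/\beta^2 .
\]
Reduce $\delta$ so that, for this event, the last term of \eqref{eq:change} is at least $-(\beta/2)\log2$. As $D\ge\log2$, we obtain $\P(X\ge z)\ge e^{-D}$.

\emph{Case 2: $\zeta_n>2z$ for some $n>n_0$.} Since $Z_n\le M^n$, we have $\tilde\nu(Z_n\ge z)\ge z/M^n\ge M^{-3n}$. Thus \eqref{eq:change} gives
\begin{equation}\label{eq:long}
\log\P(Z_n\ge z)\ge-(1-\beta/2)D-Kn .
\end{equation}
It remains to see that $n$ is small compared with $D$. The mean network of the rounded model has row sums at most $1-1/M+M/m\le1-1/(2M)$. Therefore
\[
e^{\eta n}\E Z_n^++\eta^n\le2Me^{-n/(4M)}+\frac1{4M}<\frac1{2M}\le z .
\]
Lemma~\ref{lem:poly} with budget zero gives $\P(Z_n\ge z)\le e^{-n/\eta}$. Comparing with \eqref{eq:long}, we find $n/\eta\le D+Kn$, and hence $Kn\le\beta D/2$. Substituting this in \eqref{eq:long} gives $\P(X\ge z)\ge e^{-D}$.
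\end{proof}

Letting $\alpha\to0$ yields a formula for the tail exponent. We use the Berger--Wang theorem \citep{bw} in the following form. If every finite product from a bounded set of $p\times p$ matrices has spectral radius at most one, then for each $s>1$ the products of length $n$ have norm $O(s^n)$, uniformly.

\begin{corollary}\label{cor:kappa}
Let $\eps\in(0,1/M]$ and assume (A1)--(A4) with $\delta=\delta(M,\eps/2)$. Then
\[
\Gamma_{1-\eps}\le1/\kappa\le\Gamma_{1+\eps}.
\]
\end{corollary}

\begin{proof}
Suppose that a distortion of cost $h>0$ has $r=\rho((1-\eps)^nB_1^\nu\cdots B_n^\nu)>1$. Repeat its first $n$ dates $k$ times and leave the later dates undistorted. Since $w>0$ and $\int a_i\ge1/M$, this gives $V_{1-\eps/2}(kh)\ge cr^k$, with $c>0$ independent of $k$. By Theorem~\ref{thm:main}, $\P(X\ge cr^k)\ge e^{-kh}$ for large $k$. Hence $\kappa\le h/\log r$, which proves the first inequality.

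For the second, suppose that $g=\Gamma_{1+\eps}$ is finite. Consider the matrices $(1+\eps)e^{-gH(\nu)}B_1^\nu$, where $\nu$ distorts only the first date and has finite cost. They form a bounded set. All their finite products have spectral radius at most one, by the definition of $g$ when the cost is positive and by (A2) when it is zero. Apply the Berger--Wang theorem with $1<s<(1+\eps)/(1+\eps/2)$ and sum over $n$. This gives $V_{1+\eps/2}(D)\le Ce^{gD}$, with $C$ independent of $D$. Thus $\P(X>Ce^{gD})<e^{-D}$ for $D\ge\log2$, and $\kappa\ge1/g$.
\end{proof}

\subsection{Expected Shortfall in Arbitrary Networks}\label{sec:all}

Strong tail-specific links, such as those in the hub networks simulated in \citep{karpman}, violate (A4). Stress tests still describe the risk in that case, at the price of a constant factor in the budget.

\begin{theorem}\label{thm:all}
Assume (A1)--(A3) and let $\eps\in(0,1/M]$. There is a constant $C$ depending only on $\eps$ such that, for every $p$ and every $\alpha\in(0,1)$,
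\[
W_{1-\eps}\Big(\frac{\log(1/\alpha)}{\log(M/\eps)}\Big)\ \le\ \ES_\alpha\ \le\ W_{1+\eps}\big(C\log(1/\alpha)\big).
\]
\end{theorem}

\begin{proof}
We first show that, for every integer $k\ge1$,
\begin{equation}\label{eq:jor}
(\E Z_n^k)^{1/k}\le\max\{Z_n^{\mathcal S}:\ \mathcal S\text{ has at most $k-1$ pairs at each date }t\le n\}.
\end{equation}
Expand $Z_n$ as a sum over sequences of firms $(i_1,\dots,i_n)$. Each term depends on one rank per date. For $j\le k$, a product $T$ of $j-1$ terms therefore depends only on the ranks in a set $\mathcal S$ of the stated kind. Setting those ranks to zero increases $Z_n$ and makes it independent of $T$. So $\E[TZ_n]\le Z_n^{\mathcal S}\,\E T$. Summing over $T$ bounds $\E Z_n^j/\E Z_n^{j-1}$ by the right side of \eqref{eq:jor}, and \eqref{eq:jor} follows.

Let $D=\log(1/\alpha)$, $\beta=\eps/10$, $s=D/\log(1+\beta)$ and $k_n=\lceil s/n\rceil$. Then $\alpha^{-1/k_n}\le(1+\beta)^n$ and $(k_n-1)n\le s$. Expected shortfall is subadditive, and by H\"older's inequality the expected shortfall of $Z_n$ is at most $\alpha^{-1/k_n}(\E Z_n^{k_n})^{1/k_n}$. Hence
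\[
\ES_\alpha\le\sum_{n\ge1}(1+\beta)^n\max_{|\mathcal S|\le s}Z_n^{\mathcal S}.
\]
Choose $n_0\ge1$ with $\sum_{n>n_0}(1+\beta)^{-n}\le\beta$. Taking the union of the maximizing scenarios bounds the sum of the first $n_0$ terms by $W_{1+\beta}(n_0s)$. Each later term is at most $(1+\beta)^{-n}W_{(1+\beta)^2}(s)$. The total is at most $W_{(1+\beta)^3}(n_0s)$, which proves the upper bound with $C=n_0/\log(1+\beta)$.

For the lower bound, let $|\mathcal S|\le D/\log(M/\eps)$, and let $\mathcal E$ be the event that all ranks in $\mathcal S$ are at most $\eps/M$. Then $\P(\mathcal E)\ge\alpha$, so $\ES_\alpha\ge\E[X\mid\mathcal E]$. By (A3), $\E[Z_n\mid\mathcal E]\ge(1-\eps)^nZ_n^{\mathcal S}$.
\end{proof}

\noindent\textbf{Common Factors.} The proofs of Theorems~\ref{thm:main} and~\ref{thm:all} remain valid if the curves and the matrix $A$ depend on the date, provided that the assumptions hold at every date. One only replaces $B(0)^{t-1}$ by the corresponding product. Now suppose that the ranks are independent conditionally on an exogenous factor process. Each rank is then a nondecreasing function of a uniform variable, and composing the curves with these functions gives a model of the same form. If the composed curves satisfy the assumptions, both theorems hold conditionally on the factor path. A factor that makes the conditional mean network unstable is not covered.

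\subsection{Tail Exponents of Undirected Networks}

The stress tests above allow distress to move from group to group over time. In undirected networks this freedom changes the exponent only by a constant factor and an $\eps$-perturbation. One group and one quantile network are then enough.

\begin{theorem}\label{thm:core}
Assume (A1)--(A3), and suppose that $B(0)$ and $\bar B$ are symmetric. For every $\eps\in(0,1/M]$ there is a constant $C=C(M,\eps)$ such that, for every $p$,
\[
C^{-1}N(1-\eps)\ \le\ \kappa\ \le\ C\,N(1+\eps).
\]
Moreover, even without symmetry, every $S$ and $\tau\in(0,1)$ with $\rho(B(\tau)_S)>1$ satisfy
\begin{equation}\label{eq:plant}
\kappa\le\frac{|S|\log(1/\tau)}{\log\rho(B(\tau)_S)}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the firms in $S$ have ranks at most $\tau$ at dates $1,\dots,n$, and at most $1/(2M)$ at date $n+1$. This event has probability $(2M)^{-|S|}\tau^{n|S|}$. On it, $X\ge Z_{n+1}\ge(2M)^{-1}(\min_iw_i)\,\rho(B(\tau)_S)^n$. Letting $n\to\infty$ gives \eqref{eq:plant}. If $\rho(B(0)_S)\ge1+\eps$ and $\tau=\eps/(4M)$, then (A3) gives $\rho(B(\tau)_S)\ge1+\eps/2$. This proves the upper bound on $\kappa$.

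For the lower bound put $\gamma=\eps/5$ and $\Lambda=B(0)-\bar B$. The matrix $\Lambda$ is symmetric and nonnegative, with row sums at most $M$. Let $P_S$ be the coordinate projection on $S$. When the firms in $S$ are stressed, the network is $B^S=\bar B+P_S\Lambda$. We claim that
\begin{equation}\label{eq:local}
\|B^S\|_2>1-\gamma\quad\Longrightarrow\quad N(1-\eps)\le C_0|S|,\qquad C_0=\frac{4M^6}{\gamma^2}\Big(1+\frac{M^2}{\gamma^2}\Big).
\end{equation}

Enlarge $S$ to $S'=S\cup\{j:\sum_{i\in S}\Lambda_{ij}>\gamma^2/M\}$, so that $|S'|\le(1+M^2/\gamma^2)|S|$. The matrix $P_S\Lambda(I-P_{S'})$ has row sums at most $M$ and column sums at most $\gamma^2/M$. Its operator norm is thus at most $\gamma$. Define the symmetric matrix $Q=\bar B+P_{S'}\Lambda P_{S'}\le B(0)$. Since $B^S\le Q+P_S\Lambda(I-P_{S'})$, we have $r:=\rho(Q)>1-2\gamma$.

Let $\varphi\ge0$ satisfy $Q\varphi=r\varphi$ and $\|\varphi\|_2=1$. Summing the coordinates and using the symmetry of $\bar B$ and $\Lambda$ gives
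\[
r\|\varphi\|_1\le(1-1/M)\|\varphi\|_1+M|S'|^{1/2}.
\]
As $r-1+1/M\ge1/(2M)$, it follows that $\|\varphi\|_1\le2M^2|S'|^{1/2}$. Let $T=\{i:\varphi_i>\gamma^2/(M^2\|\varphi\|_1)\}$. Then
\[
|T|\le M^2\|\varphi\|_1^2/\gamma^2\le C_0|S|,\qquad\|\varphi-P_T\varphi\|_2\le\gamma/M .
\]
Since $\|Q\|_2\le M$,
\[
\rho(B(0)_T)\ge(P_T\varphi)'Q(P_T\varphi)\ge r-2\gamma\ge1-\eps .
\]
This proves \eqref{eq:local}.

Now let $k\ge1$ be an integer with $k-1<N(1-\eps)/C_0$. By \eqref{eq:local}, $\|B^S\|_2\le1-\gamma$ whenever $|S|\le k-1$. The moment bound \eqref{eq:jor} then gives $(\E Z_n^k)^{1/k}\le M\sqrt p\,(1-\gamma)^{n-1}$. This is summable in $n$, so $\E X^k<\infty$. Hence $\kappa\ge N(1-\eps)/C_0$.
\end{proof}

\noindent\textbf{Systemically Important Groups.} Under the assumptions of Theorem~\ref{thm:core}, suppose that a regulator wants $\kappa\ge k$. It is necessary that no group of fewer than $k/C$ firms have lower-tail spectral radius $1+\eps$ or more. It is sufficient that no group of fewer than $Ck$ firms have lower-tail spectral radius $1-\eps$ or more. In this sense the systemically important firms are the members of the small unstable groups.

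\medskip
\noindent\textbf{Estimated Networks.} Suppose that $\hat B$ is symmetric and that each of its rows is within $\eps$ of the corresponding row of $B(0)$ in $\ell_1$. The spectral radii of corresponding principal submatrices then differ by at most $\eps$. Computing $\hat N$ from $\hat B$ therefore gives $C^{-1}\hat N(1-2\eps)\le\kappa\le C\hat N(1+2\eps)$. By (A2) and (A3), the rows of $B(\tau)$ are within $M^2\tau$ of those of $B(0)$. An accurate estimate at one low quantile is thus sufficient.

\section{Examples}\label{sec:examples}

We compare systems that standard summaries cannot separate. Given a $d$-regular graph on $p$ firms, set
\[
w_i=1/p,\qquad a_i(\tau)=1-\tau,\qquad b_{ij}(\tau)=\frac2d\,\one\{i\sim j\}\,\one\{\tau\le0.05\}.
\]
Assumptions (A1)--(A3) hold with $M=20$. In every such system, the lower-tail network has spectral radius $2$ and a constant Perron vector, the mean network has spectral radius $0.1$, and each firm has expected loss $5/9$.

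\medskip
\noindent\textbf{Equal Degrees, Different Risk.} Let $d$ be even and $p\ge2d$. Place the firms on a ring and join each to its $d$ nearest neighbors. An arc of $2d$ firms has average internal degree at least $3d/4$, so its lower-tail spectral radius is at least $3/2$. By \eqref{eq:plant}, $\kappa\le15d$, however large $p$ is.

Now take a $d$-regular graph whose second largest eigenvalue is at most $d/4$. For fixed even $d\ge64$, a large random regular graph has this property with high probability \citep{friedman}. Then $\rho(B(0)_S)\le2|S|/p+1/2$, so $N(0.95)\ge p/5$. Theorem~\ref{thm:core} gives $\kappa\ge cp$ for an absolute constant $c>0$. The two systems have the same degrees, eigenvector centralities and spectral radii at every quantile. The complete graph also has $\kappa\ge cp$, although its average degree is the largest possible.

\medskip
\noindent\textbf{An Exact Constant.} Let the graph be a union of cliques of size $d+1$. Giving probability $x$ to $[0,0.05]$ has minimal cost
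\[
J(x)=x\log\frac{x}{0.05}+(1-x)\log\frac{1-x}{0.95}.
\]
The spectral radius of a product is attained on one clique. Let $\bar x_t$ be the average of these probabilities over that clique at date $t$. Bounding its adjacency matrix by the all-ones matrix bounds the spectral radius by $\prod_t2\bar x_t(d+1)/d$. By convexity, the cost is at least $(d+1)\sum_tJ(\bar x_t)$. Conversely, a constant $x$ on one clique gives spectral radius at least $2x$ at cost $(d+1)J(x)$. Corollary~\ref{cor:kappa} now yields, uniformly in the number of cliques,
\[
\lim_{d\to\infty}\frac\kappa d=\min_{1/2<x\le1}\frac{J(x)}{\log(2x)}\approx4.02 .
\]
The minimum is near $x=0.85$. The cheapest stress keeps about $85\%$ of one group in its lower tail at each date. Keeping the whole group there would give $\log_220\approx4.32$.

\medskip
\noindent\textbf{The Role of the Assumptions.} Take $d=1$ and link each firm only to itself. Then $\kappa=\log_220$, whereas $x=0.85$ shows that $1/\Gamma_{1-\eps}<4.1$ for small $\eps$. So the smallness of the links in (A4) cannot be dropped from Corollary~\ref{cor:kappa}, nor from Theorem~\ref{thm:main}.

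Next take a directed cycle with $d=1$. Every proper principal submatrix is nilpotent, so $N(r)=p$ for $0<r\le2$. A shock travelling around the cycle doubles at each step with probability $1/20$, so $\kappa\le\log_220$. Thus symmetry cannot be dropped from Theorem~\ref{thm:core}.

\section{Conclusion}

Under the assumptions above, the family of QGC networks determines systemic risk through a deterministic optimization problem. The description is sharp, up to an $\eps$-perturbation of the coefficients, when tail-specific links are individually small. It holds up to a constant in the budget for links of any size. For undirected networks, the relevant summary is the size of the smallest unstable group in the lower tail. Average degree may still track crises empirically, but it does not determine the risk implied by the model.

Several problems remain. Our constants are far from optimal, and the value of $\delta$ is too small to use numerically. The optimization problems are not convex in general, so algorithms with guarantees are needed. We have not treated signed coefficients, unbounded shocks or factors that destabilize the whole system. Finally, applying Theorem~\ref{thm:core} to data calls for $\ell_1$ error bounds for penalized quantile regression that hold under the heavy tails generated by the model itself.

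\end{document}
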